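# Two Sample Quantile Effects of an Endogenous Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the nonseparable triangular model when the outcome and the endogenous covariate are recorded in different samples, which have only instruments in common. No control variable can then be computed for a unit whose outcome is observed. We show that the causal content of a linked sample can still be recovered, and that this takes two instruments. With one instrument, the distribution of a potential outcome is not identified, and an unconditional quantile effect is identified only if the policy amounts to moving the instrument. With two, all unconditional quantile effects are identified for almost every smooth first stage, however small the support of the instruments. We also give primitive conditions for identification. In location-scale designs, two samples identify the potential outcome distribution on the same interval as a linked sample. A nonparametric estimator is consistent, and converges at a polynomial rate for almost every first stage.

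## 1 Introduction

Economists often find an outcome in one dataset and the covariate they care about in another. Two-sample instrumental variables methods were designed for this case. In a linear model the instrument does two jobs at once: it connects the datasets, and it removes the endogeneity of the covariate. Inoue, Li and Xu (2021) carry data combination over to nonseparable models and identify the *unconditional quantile effect* (UQE) of the missing covariate. In their framework the instrument does only the first job. The covariate has to be exogenous given the included controls.

Their application shows why one would like to remove this requirement. Earnings are observed in the census and actual work experience in a panel survey. People who work continuously differ in unobserved ways from those who do not, so experience is unlikely to be exogenous. With linked data, one would condition on each worker's rank in the distribution of experience given the instruments (Imbens and Newey, 2009). With two samples, that rank is unknown for every worker whose earnings we see.

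This paper shows that a second instrument can replace the link. The distribution of the outcome at a given instrument value is the integral of an unknown function of two variables, the covariate and the rank, along a curve. That curve is the first-stage quantile function, which the auxiliary sample identifies. With one instrument the curves do not cross, and the integrals say little. With two they can cross, and identification becomes a problem of tomography. We leave the outcome equation unrestricted apart from smoothness, and obtain four results.

First, one instrument is not enough, and we characterize the few UQEs that it identifies (Theorem 2). Second, two instruments identify every UQE if the first stage is analytic, individuals trade off the instruments at different rates, and there is an "anchor", such as a region of instrument values at which nobody is treated (Theorem 3). Third, when the instruments move the location and scale of the first stage, no anchor is needed to identify the distribution of a potential outcome. It is identified on the same interval as with linked data, even if the scale barely varies (Theorem 4). Fourth, almost every first stage of finite smoothness identifies every UQE, with no anchor, analyticity or large support, and permits estimation at a polynomial rate (Theorems 5 and 6).

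The paper belongs to the literature on data combination, which goes back to Klevmarken (1982) and Angrist and Krueger (1992); see also Ridder and Moffitt (2007) and Inoue and Solon (2010). Cross and Manski (2002) and D'Haultfœuille, Gaillac and Maurel (2022) derive bounds on regressions. Several causal parameters are known to require only the reduced form and the first stage. They include local average effects (Zhao et al., 2019), marginal effects of binary or ordered treatments (Heckman, Urzua and Vytlacil, 2006), and a regression function with an additive error (Newey and Powell, 2003). We know of no earlier result that identifies the nonseparable model with a continuous endogenous covariate from two samples. Our parameter is that of Firpo, Fortin and Lemieux (2009), which Rothe (2010) identifies under endogeneity with linked data.

We also draw on integral geometry, which has been used in random coefficient models by Hoderlein, Klemelä and Mammen (2010) and Gautier and Hoderlein (2011). The continuation lemma behind Theorem 3 is a variant of the support theorems of Boman and Quinto (1987) and Mazzucchelli, Salo and Tzou (2023). We prove it directly, by the method of Holmgren and Ovsyannikov. Theorem 4(a) uses the idea of the timelike tube theorem of Borchers (1961), with cutoffs as in Hörmander (1990, Chapter 8). Theorem 4(b) adapts a moment argument of Strichartz (1982). Theorem 5 is in the spirit of Hunt and Kaloshin (1999) and of the genericity results for completeness in Andrews (2017).

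Section 2 describes the model. Section 3 presents the identification results and Section 4 the estimator. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

The *main* sample consists of $n_s$ draws of $(Y,Z)$ from the study population. The *auxiliary* sample consists of $n_a$ draws of $(X,Z)$ from a possibly different population. In the study population,

$$
Y=g(X,\epsilon),\qquad X=h(Z,V), \tag{1}
$$

where $X$ is scalar, $Z$ is a vector of excluded instruments, and $\epsilon$ has arbitrary dimension. We suppress included covariates. The identification results apply conditionally on them.

**Assumption 1 (Data Structure).**
(a) In each population, $Z$ has a density that is positive on the same open connected set $\mathcal Z$ and zero elsewhere.
(b) The distribution of $X$ given $Z$ is the same in the two populations.

**Assumption 2 (Triangular Model).**
(a) $(\epsilon,V)$ is independent of $Z$, and $V$ is uniform on $(0,1)$.
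(b) $h(z,v)$ is continuous in $z$ and nondecreasing in $v$.

Assumption 1(b) is the cross-population restriction of Inoue, Li and Xu (2021). Assumption 2 is the model of Imbens and Newey (2009). It leaves the dependence between $\epsilon$ and $V$ unrestricted, whereas exogeneity of $X$ corresponds to their being independent. The function $h(z,\cdot)$ is the conditional quantile function of $X$, so the auxiliary sample identifies it. We call $v$ a *type* and write $\mathcal X_v:=h(\mathcal Z,v)$ for the interval of covariate values that type $v$ attains.

If $h$ depends on $Z$ only through a vector of indices, those indices also satisfy Assumption 2 and may be used as $Z$. The number of instruments below therefore means the number of indices.

## 3 Identification

We first define the parameters and reduce their identification to an integral equation. We then treat the cases of one and two instruments.

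### 3.1 Parameter of Interest

Fix a threshold $y$ and define

$$
\Lambda(x,v):=\mathbb P\big(g(x,\epsilon)\le y\mid V=v\big).
$$

The potential outcome $Y(x):=g(x,\epsilon)$ has distribution function $F_{Y(x)}(y)=\int_0^1\Lambda(x,v)\,dv$.

Next consider a policy that moves each unit from $X$ to $X+\lambda d(X)+o(\lambda)$ and leaves $\epsilon$ unchanged. Let $q_\tau$ be the $\tau$-quantile of $Y$, and set $y=q_\tau$. Under the usual smoothness conditions, the derivative of that quantile at $\lambda=0$ is

$$
UQE(\tau,d):=-\frac{\mathbb E[d(X)\,\Lambda_x(X,V)]}{f_Y(q_\tau)}. \tag{2}
$$

We take (2) as the definition. It covers the three policies of Inoue, Li and Xu (2021). The location shift has $d=1$. The quantile shift toward a distribution $G$ has $d(x)=G^{-1}(F_X(x))-x$, and the distributional shift has $d=(F_X-G)/f_X$. Each $d$ is identified under Assumption 1.

**Assumption 3.**
(a) $\Lambda$ is measurable, and continuous in $x$.
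(b) Whenever the UQE is considered, $\Lambda_x$ is bounded and continuous in $x$, $d$ is continuous with $\mathbb E|d(X)|<\infty$, and $f_Y$ is continuous and positive at $q_\tau$.

For continuous $X$, a linked sample identifies $\Lambda(x,v)$ at $x\in\mathcal X_v$. The following definition asks for the same information about *changes* in $x$.

**Definition 1.** The *type-specific effects* are identified if, for any two observationally equivalent models, $\Lambda(\cdot,v)-\tilde\Lambda(\cdot,v)$ is constant on $\mathcal X_v$ for almost every $v$.

**Lemma 1.** *Under Assumptions 1–3,*

$$
m(z):=\mathbb P(Y\le y\mid Z=z)=\int_0^1\Lambda(h(z,v),v)\,dv=:(\mathcal R\Lambda)(z). \tag{3}
$$

*Suppose that the type-specific effects are identified. Then:*

*(a) $F_{Y(x)}(y)$ is identified at every $x$ that belongs to $\mathcal X_v$ for almost every $v$.*

*(b) $UQE(\tau,d)$ is identified for every $d$ that vanishes on $\mathcal X_v$ whenever $\mathcal X_v$ is a single point.*

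The restriction in (b) only excludes policies that move types who never respond to the instruments. The next example shows how (3) can reveal type-specific effects.

**Example 1 (A Cap).** Let $Z=(T,S)$ and $X=\min\{S,k(T,V)\}$, where $k$ and $\Lambda$ are smooth, $k_t\neq0$ and $k_v>0$. Suppose that $p(t,s):=\mathbb P(X<s\mid T=t,S=s)\in(0,1)$. Raising the cap moves only the types above $p$, so $m_s=\int_p^1\Lambda_x(s,v)\,dv$. Differentiating in $t$ gives

$$
\Lambda_x\big(s,p(t,s)\big)=-\,m_{ts}(t,s)/p_t(t,s).
$$

The numerator comes from the main sample and the denominator from the auxiliary sample. This is a continuous version of the margin-specific instruments of Heckman, Urzua and Vytlacil (2006). In the designs below, all types may respond to both instruments.

### 3.2 One Instrument

We use the next assumption only for negative results. It says that the model is not on the boundary of the parameter space.

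**Assumption 4.** On an open interval around $y$, the distribution of $g(x,\epsilon)$ given $V=v$ has a density. This density is bounded away from zero, uniformly over $(x,v)$ in each compact subset of $\mathbb R\times(0,1)$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $\mathcal Z$ is a bounded interval. Let $h$ be twice continuously differentiable on $\bar{\mathcal Z}\times[0,1]$, with $h_z>0$ and $h_v>0$.*

*(a) $F_{Y(x)}(y)$ is not identified at any $x$.*

*(b) $UQE(\tau,d)$ is identified if and only if $d(h(z,v))/h_z(z,v)$ does not depend on $v$.*

The condition in (b) says that the policy can be implemented by changing the instrument. With an additive first stage, only the location shift qualifies. Exogeneity therefore cannot be dropped from the one-instrument theory without some replacement.

### 3.3 Two Instruments with Single Crossing

From now on $\mathcal Z\subset\mathbb R^2$ and $z=(t,s)$.

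**Assumption 5 (Single Crossing).** $h(z,v)=H\big(k(z,\eta(v))\big)$, where
(a) $H$ is continuous and nondecreasing, and $\eta(\cdot)$ is strictly increasing with values in a compact interval $I$;
(b) $k$ is real analytic on a neighborhood of $\mathcal Z\times I$;
(c) $k_t>0$ and $\partial_\eta(k_s/k_t)\ne0$ on $\mathcal Z\times I$.

This assumption concerns only the distribution of $X$ given $Z$, and $H$, $k$ and $\eta$ need not be known. Part (c) is the relevance condition. The rate at which a person trades one instrument for the other must vary monotonically with type. For example, it holds for the linear quantile regression $k=\pi_0(\eta)+t\pi_1(\eta)+s\pi_2(\eta)$ when $\pi_1>0$ and $(\pi_2/\pi_1)'\neq0$. The function $H$ allows for censoring.

**Assumption 6 (Anchor).** On some nonempty open set $U\subset\mathcal Z$, one of the following holds.
(a) $X$ equals a constant $x_0$ whenever $Z\in U$.
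(b) $m\equiv0$ on $U$, or $m\equiv1$ on $U$.
(c) For $z\in U$, $X$ is continuously distributed given $Z=z$, and the joint distribution of $(Y,X)$ given $Z=z$ is known.

The set $U$ can be arbitrarily small. Case (a) arises when $X=\max\{0,k\}$ and, at high enough prices, nobody takes up a program. Case (b) arises when some group never earns more than $y$. Case (c) describes a validation study that links records for a narrow subpopulation.

**Theorem 3.** *Under Assumptions 1–3, 5 and 6, the type-specific effects are identified. In particular, conclusions (a) and (b) of Lemma 1 hold.*

No completeness condition is imposed. Information spreads from $U$ to all of $\mathcal Z$, which may be bounded and of any connected shape. The function $\Lambda$ need not be analytic, or even continuous in $v$.

**Example 2 (The Anchor Cannot Be Omitted).** Let $X=T+S\eta(V)$, with $\eta$ bounded and strictly increasing, and with $\mathcal Z$ bounded and $S>0$. Assumption 5 holds. Choose $c\in C_c^\infty(0,1)$ with $\int c=\int c\eta=0$ and $\int c\eta^2=1$. Let $\delta(x,v)=xc(v)$ for $x$ in the range of $X$. Then $\mathcal R\delta=0$, but $\mathbb E[X^2\delta_x(X,V)]=\mathbb E[S^2]$. Under Assumption 4, the UQE for $d(x)=x^2$ is not identified (see Lemma A.1).

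### 3.4 Location-Scale First Stage

Suppose now that

$$
h(t,s,v)=H\big(t+s\,\eta(v)\big),\qquad \mathcal Z\subset\mathbb R\times(0,\bar s), \tag{4}
$$

where $\bar s<\infty$, $H$ is continuous and strictly increasing, and $\eta$ is strictly increasing. This covers every heteroskedastic first stage $X=H(\mu(Z)+\sigma(Z)\eta)$ whose index $(\mu(Z),\sigma(Z))$ satisfies Assumption 1(a) and has bounded scale. When $\eta$ is bounded, define

$$
x_L:=\inf_{z\in\mathcal Z}h(z,1-),\qquad x_U:=\sup_{z\in\mathcal Z}h(z,0+).
$$

A point $x$ lies in $(x_L,x_U)$ when one instrument value puts everybody below $x$ and another puts everybody above it. Up to its endpoints, this interval is the common support region of Imbens and Newey (2009).

**Theorem 4.** *Suppose that Assumptions 1–3 and (4) hold.*

*(a) Let $\eta$ be bounded. The two samples identify $F_{Y(x)}(y)$ at every $x\in(x_L,x_U)$. Under Assumption 4, $F_{Y(x)}(y)$ is not identified for $x<x_L$ or $x>x_U$, even if $(Y,X,Z)$ is observed jointly.*

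*(b) Let $\mathcal Z=\mathcal T\times\mathcal S$ be a product of intervals with $\mathcal T$ unbounded, and let $\mathbb E\,e^{c|\eta(V)|}<\infty$ for some $c>0$. Then the type-specific effects, and hence all UQEs, are identified.*

By part (a), linking the samples adds nothing to the identification of potential outcome distributions, except possibly at the two endpoints. This is so even if $\mathcal Z$ is an arbitrarily thin strip around a segment on which the scale is constant. On the segment itself, Theorem 2 applies and no such distribution is identified.

Part (b) allows normal errors. It can also apply to bounded instruments. Suppose actual experience is a fraction $V^S$ of potential experience $P\in(0,\bar p)$, and $S$ is an excluded shifter of labor market attachment. Then (4) holds with $t=\log P$, $H=\exp$ and $\eta=\log$.

### 3.5 Almost Every First Stage

Our last identification result shows that failures such as Example 2 are exceptional. Let $\mathcal Z=(0,1)^2$, fix an integer $r\ge2$, and set

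$$
\mathcal H:=\{h\in C^r([0,1]^3):h_t>0,\ h_v>0\}.
$$

Let $\mathcal L_B$ be the set of functions $\Lambda:\mathbb R\times[0,1]\to[0,1]$ such that $\Lambda$ and $\Lambda_x$ are Lipschitz in $(x,v)$ with constant $B$.

**Theorem 5.** *Let $\theta=1/(2r^2+11r+4)$. There is a compactly supported probability measure $\mu$ on $C^r([0,1]^3)$ with the following property. For every $h_0\in C^r([0,1]^3)$ and $\mu$-almost every $b$, if $h=h_0+b$ belongs to $\mathcal H$, then for each $B$ there is $C<\infty$ such that*

$$
\sup_{z,v}\big|(\Lambda_x-\tilde\Lambda_x)(h(z,v),v)\big|\le C\,\|\mathcal R\Lambda-\mathcal R\tilde\Lambda\|_\infty^{\theta}
\qquad\text{for all }\Lambda,\tilde\Lambda\in\mathcal L_B. \tag{5}
$$

*For such $h$, under Assumptions 1–3, the type-specific effects and all UQEs are identified among models with $\Lambda\in\bigcup_B\mathcal L_B$.*

The first stages that violate (5) thus form a *shy* set, the infinite-dimensional counterpart of a Lebesgue null set (Hunt, Sauer and Yorke, 1992). By rescaling, any rectangle can replace the unit square. The alternative models that prove Theorem 2 stay in $\bigcup_B\mathcal L_B$ if the true model belongs to it. Within this one class, then, one instrument always fails to identify the type-specific effects, and two almost always succeed.

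**Remark 1.** These results identify causal effects without identifying the joint distribution of $(Y,X)$. Under Assumption 4, with $X$ bounded, one can add a small multiple of any $c\in C_c^\infty(0,1)$ with $\int c=0$ to $\Lambda$ without changing the two samples. Such changes generally alter the covariance of $X$ and $Y$, while leaving every type-specific effect intact.

**Remark 2.** Exogeneity implies that $\Lambda_x(x,v)$ does not depend on $v$. Whenever type-specific effects are identified, exogeneity is therefore refutable, although $X$ and $Y$ are never observed together.

## 4 Estimation

### 4.1 Estimation Procedure

Let $\mathcal Z=(0,1)^2$ and $n:=\min\{n_s,n_a\}$. We estimate $\Lambda$ by matching the two sides of (3).

**Algorithm 1.**

1. Compute the sample $\tau$-quantile $\hat q$ of $Y$. Set $\hat f=[\hat F_Y(\hat q+b_n)-\hat F_Y(\hat q-b_n)]/(2b_n)$, where $b_n=n^{-1/4}$.
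2. Divide $\mathcal Z$ into $J^2$ equal squares, with $J=\lceil n^{1/4}\rceil$. For $z$ in a given square, let $\hat m(z)$ be the share of main-sample units in that square with $Y\le\hat q$. Let $\hat h(z,\cdot)$ be the empirical quantile function of $X$ among auxiliary units in that square.
3. Let $\hat\Lambda$ minimize $\sup_z\big|\hat m(z)-\int_0^1\Lambda(\hat h(z,v),v)\,dv\big|$ over the convex set $\mathcal L_B$.
4. Averaging over the main sample, set
$$
\widehat{UQE}=-\frac1{n_s\hat f}\sum_{i=1}^{n_s}\int_0^1 d(\hat h(Z_i,v))\,\hat\Lambda_x(\hat h(Z_i,v),v)\,dv .
$$

### 4.2 Large Sample Results

**Assumption 7.**
(a) Each sample is i.i.d., and both densities of $Z$ are bounded away from zero.
(b) $h$ is bounded, and Lipschitz in $z$ uniformly in $v$.
(c) $\Lambda\in\mathcal L_B$, and $d$ is known and Lipschitz.
(d) Near $q_\tau$, $f_Y$ is Lipschitz and $F_{Y|Z}(\cdot\mid z)$ is Lipschitz uniformly in $z$.

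**Theorem 6.** *Suppose that Assumptions 1–3 and 7 hold, and let $n\to\infty$.*

*(a) If all members of $\mathcal L_B$ that solve (3) give the same UQE, then $\widehat{UQE}\xrightarrow{p}UQE(\tau,d)$.*

*(b) If (5) holds, then $\widehat{UQE}-UQE(\tau,d)=O_p\big((n^{-1/4}\sqrt{\log n})^{\theta}\big)$.*

Part (a) covers Theorem 3 with anchors (a) and (b). Part (b) applies to almost every first stage. If $d$ is estimated, its uniform error is added to these bounds.

## 5 Concluding Remarks

Exogeneity is not needed to identify quantile effects from combined data. A second instrument can stand in for the unobserved control variable, and a single instrument cannot.

Several questions remain open. The exponent in Theorem 6 is small, and we do not claim that it is optimal. Like other genericity results, Theorem 5 does not certify a particular first stage. For the designs of Sections 3.3 and 3.4, identification rests on unique continuation, and we expect convergence to be slow. Optimal rates and limit distributions are left for future work, as is the case of several missing covariates.

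## Appendix

### A Proofs of Lemmas and Theorems in Section 3

Observationally equivalent models have the same $h$ and $m$. Their difference $\delta=\Lambda-\tilde\Lambda$ is therefore bounded, continuous in $x$, and satisfies $\mathcal R\delta=0$ on $\mathcal Z$. We write $u(z,v):=\delta(h(z,v),v)$.

*Proof of Lemma 1:* By Assumption 2(a), $m(z)=\mathbb P(g(h(z,V),\epsilon)\le y)$. Conditioning on $V$ gives (3). If $\delta(\cdot,v)=c(v)$ on $\mathcal X_v$, then $\int c=\mathcal R\delta=0$, which proves (a). If $\mathcal X_v$ is a nondegenerate interval, then $\delta_x(\cdot,v)=0$ on it. Hence $d(X)\delta_x(X,V)=0$ almost surely, which proves (b). ∎

**Lemma A.1.** *Let Assumptions 1–4 hold. Let $\delta\in C^2$ have compact support in $\mathbb R\times(0,1)$ and satisfy $\mathcal R\delta=0$. For all small $|\lambda|$, some observationally equivalent model has $\Lambda+\lambda\delta$ in place of $\Lambda$. If $\delta(h(z,v),v)\equiv0$, it also has the same joint distribution of $(Y,X,Z)$.*

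*Proof:* Take a smooth $\kappa$ with compact support in the interval of Assumption 4 and $\kappa(y)=1$. For small $|\lambda|$, the map

$$
y'\mapsto\mathbb P(g(x,\epsilon)\le y'\mid V=v)+\lambda\kappa(y')\delta(x,v)
$$

is a distribution function for each $(x,v)$. Let $\tilde g(x,(v,w))$ be its $w$-quantile. Set $\tilde\epsilon=(V,W)$, with $W$ uniform and independent of $(V,Z)$. The distribution function of $Y$ given $(Z,V)$ changes by $\lambda\kappa(y')\delta(h(Z,V),V)$. Given $Z$ alone, it changes by $\lambda\kappa(y')\mathcal R\delta(Z)=0$. ∎

*Proof of Theorem 2:* Extend $h$ to a slightly larger interval of $z$, keeping it $C^2$ with $h_z>0$. Let $\zeta(\cdot,v)$ be the inverse of $h(\cdot,v)$. Take $a_1$ smooth with compact support in the larger interval, and $a_2\in C_c^\infty(0,1)$ with $\int a_2=0$. Then $\delta(x,v):=a_1(\zeta(x,v))a_2(v)$, extended by zero, satisfies the conditions of Lemma A.1, because $\mathcal R\delta=a_1\int a_2=0$.

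(a) Suppose $x\in h(\bar{\mathcal Z},v)$ for all $v$. Choose $a_1(z)=z$ on $\bar{\mathcal Z}$. Since $\zeta(x,\cdot)$ is strictly decreasing, some $a_2$ gives $\int\delta(x,v)\,dv\ne0$. Otherwise, $x\notin h(\bar{\mathcal Z},v)$ for an open set of $v$. In that case we apply Lemma A.1 to a nonnegative bump that is positive at one such point $(x,v)$ and vanishes on all the curves.

(b) Put $w(z,v):=d(h(z,v))/h_z(z,v)$. Since $u_z=\delta_xh_z$,

$$
\mathbb E[d(X)\delta_x(X,V)]=\iint w(z,v)\,a_1'(z)\,a_2(v)\,f_Z(z)\,dz\,dv .
$$

If $w$ depends on $v$, this is nonzero for some $a_1,a_2$, and the UQE is not identified. If $w=w(z)$, then $\mathbb E[d(X)\Lambda_x(X,V)]=\mathbb E[w(Z)m'(Z)]$, which is identified. ∎

**Lemma A.2.** *Let Assumptions 1(a) and 5 hold. Let $\delta$ be bounded, measurable and continuous in $x$, with $\mathcal R\delta=0$ on $\mathcal Z$. Suppose that on some nonempty open set, $u(\cdot,v)=0$ for almost every $v$. Then $u(\cdot,v)=0$ on $\mathcal Z$ for almost every $v$.*

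*Proof:* Absorb $H$ into $\delta$ and index types by $\eta$, whose distribution on $I$ we denote by $P$. Then $u(z,\eta)=\delta(k(z,\eta),\eta)$ and $\int u(z,\eta)\,dP(\eta)=0$.

Let $\Omega\subset\mathcal Z$ be the largest open set on which $u(\cdot,\eta)=0$ for $P$-almost every $\eta$. After changing $\delta$ on a null set, this holds for every $\eta$. Suppose $\Omega\neq\mathcal Z$. Since $\mathcal Z$ is connected, some open disc in $\Omega$ has a boundary point $z_0\in\mathcal Z\setminus\Omega$. Choose analytic coordinates $(\alpha,\beta)$ centered at $z_0$ in which the disc is locally $\{\alpha<\beta^2\}$. We show that $z_0\in\Omega$, a contradiction.

*Step 1: Localization in the type.* Assumption 5(c) has two consequences that hold in any coordinates. The gradients $\nabla_zk$ of distinct types are not parallel, and $\det(\nabla_zk,\partial_\eta\nabla_zk)\ne0$. Hence at most one $\eta_0\in I$ has $k_\beta(z_0,\eta_0)=0$.

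For $\eta$ in a compact subset of $I$ that excludes $\eta_0$, the level curves of $k(\cdot,\eta)$ near $z_0$ are graphs over $\alpha$ with uniformly bounded slope. They enter $\{\alpha<0\}$, and $u(\cdot,\eta)$ is constant along them. So $u$ vanishes on a common neighborhood of $z_0$ for all such $\eta$. If there is no $\eta_0$, we are done.

Otherwise, $\rho:=k_\beta/k_\alpha$ is holomorphic near $(0,0,\eta_0)$, where $\rho=0$ and $\rho_\eta\ne0$. Thus $\rho$ equals $\eta-\eta^*(\alpha,\beta)$ times a nonvanishing holomorphic function, with $\eta^*$ holomorphic. Choose $\sigma>0$ small, and then $\ell\in(0,1)$ small, so that:

- this factorization holds near the complex polydisc $|\alpha|,|\beta|\le\ell$, $|\eta-\eta_0|\le2\sigma$;
- $|\eta^*-\eta_0|\le\sigma$ on that polydisc;
- $u=0$ for real $|\alpha|,|\beta|\le\ell$ whenever $\alpha<\beta^2$ or $|\eta-\eta_0|\ge\sigma$.

*Step 2: An operator on test functions.* Let $\ell'\in(0,\ell]$, and let $\varphi(\beta,\eta)$ be holomorphic near $\{|\beta|\le\ell',|\eta-\eta_0|\le2\sigma\}$, with supremum norm $\|\varphi\|_{\ell'}$ on that set. Define

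$$
D_\alpha\varphi:=\frac{\varphi(\beta,\eta)-\varphi(\beta,\eta^*(\alpha,\beta))}{\rho(\alpha,\beta,\eta)},\qquad A_\alpha\varphi:=-\partial_\beta D_\alpha\varphi .
$$

The singularity is removable. On $|\eta-\eta_0|=2\sigma$ the denominator is bounded away from zero, so the maximum principle gives $\|D_\alpha\varphi\|_{\ell'}\le C\|\varphi\|_{\ell'}$. By Cauchy's estimate,

$$
\|A_\alpha\varphi\|_{\ell''}\le\frac{C}{\ell'-\ell''}\|\varphi\|_{\ell'},\qquad \ell''<\ell'\le\ell. \tag{A.1}
$$

*Step 3: An evolution equation.* Let $\ell'\ge\ell/2$ and $|\alpha|<\ell^2/4$. Then $u(\alpha,\cdot,\eta)$ is supported in $|\beta|\le\sqrt{|\alpha|}<\ell/2$. Put $\langle u(\alpha),\varphi\rangle:=\iint u\varphi\,d\beta\,dP$. For a test function $\psi(\alpha)$,

$$
\psi'\varphi=\partial_\alpha\big[\psi\,\varphi(\beta,\eta^*)\big]+\partial_\alpha\big[\rho\,\psi\,D_\alpha\varphi\big].
$$

Multiply by $u$ and integrate over $(\alpha,\beta,\eta)$. The first term on the right does not depend on $\eta$, so it contributes zero. Since $u$ is a function of $k$ for each type, $u_\beta=\rho u_\alpha$ in the sense of distributions. The second term therefore contributes $\int\psi\,\langle u(\alpha),\partial_\beta D_\alpha\varphi\rangle\,d\alpha$. As $u=0$ for $\alpha<0$, we obtain

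$$
\langle u(\alpha),\varphi\rangle=\int_0^\alpha\langle u(\alpha'),A_{\alpha'}\varphi\rangle\,d\alpha'. \tag{A.2}
$$

*Step 4: Iteration.* Let $\varphi$ be a polynomial. Apply (A.2) $j$ times, using (A.1) with radii that fall from $\ell$ to $\ell/2$ in equal steps. For $\alpha\ge0$,

$$
|\langle u(\alpha),\varphi\rangle|\le\ell\,\|\delta\|_\infty\|\varphi\|_\ell\Big(\frac{2Cj}{\ell}\Big)^j\frac{\alpha^j}{j!}\le\ell\,\|\delta\|_\infty\|\varphi\|_\ell\Big(\frac{2eC\alpha}{\ell}\Big)^j .
$$

This tends to zero if $\alpha<\ell/(2eC)$. Polynomials determine compactly supported measures, so $u(\alpha,\cdot,\cdot)=0$ almost everywhere for each small $\alpha$. By Fubini's theorem and continuity in $z$, we have $z_0\in\Omega$. ∎

*Proof of Theorem 3:* Under anchor (a), $u(z,v)=\delta(x_0,v)=:c(v)$ on $U$, and $\int c=0$. Apply Lemma A.2 to $\delta-c$.

Under anchor (b), both $\Lambda$ and $\tilde\Lambda$ take values in $[0,1]$. By (3), they both equal $0$, or both equal $1$, at $(h(z,v),v)$ for $z\in U$ and almost every $v$.

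Under anchor (c), $V=F_{X|Z}(X\mid Z)$ is observed when $Z\in U$. Hence $\Lambda(h(z,v),v)=\mathbb P(Y\le y\mid V=v,Z=z)$ is known there.

In the last two cases $u=0$ on $U$, and Lemma A.2 applies to $\delta$ itself. ∎

*Proof of Theorem 4(a):* After an affine change of $(t,s)$, assume $\eta(0+)=-1$ and $\eta(1-)=1$. Define on all of $\mathbb R^2$ the continuous function

$$
M(t,s):=\int_0^1\delta\big(H(t+s\eta(v)),v\big)\,dv ,
$$

and let $F$ be its closed support. Then $F\cap\mathcal Z=\emptyset$, and $M(a,0)=\int\delta(H(a),v)\,dv$. It suffices to show that $(a,0)\notin F$ whenever $H(a)\in(x_L,x_U)$.

*Step 1.* We claim the following. If $p$ lies on a $C^1$ curve $s=\gamma(t)$ with $|\gamma'|<1$, and $M$ vanishes above the curve near $p$, then $p\notin F$.

Let $c$ be the slope at $p$, and write points as $p+(\alpha,c\alpha+\beta)$. In these coordinates,

$$
M=\int\bar\delta(\alpha+\beta\omega(v),v)\,dv,\qquad \omega:=\frac{\eta}{1+c\eta},\qquad|\omega|\le K:=\frac1{1-|c|},
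$$

for some $\bar\delta$ with $\|\bar\delta\|_\infty\le\|\delta\|_\infty$. The curve is $\beta=o(\alpha)$. So for small $\ell$, $M$ vanishes when $|\alpha|\le2\ell$ and $\beta$ is near $\beta_0:=\ell/(8K)$.

Take $\chi\in C_c^\infty(-\ell,\ell)$. Let $\chi_j$ be its convolution with $j$ copies of the uniform density on $[-\ell/j,\ell/j]$. Then $\chi_j$ is supported in $(-2\ell,2\ell)$, and $\|\chi_j^{(j)}\|_1\le(j/\ell)^j\|\chi\|_1$. Also $\chi_j\to\chi$ in $L^1$, since the smoothing distribution has variance $\ell^2/(3j)$. The function

$$
G_j(\beta):=\int M(\alpha,\beta)\chi_j(\alpha)\,d\alpha=\iint\bar\delta(x,v)\,\chi_j(x-\beta\omega(v))\,dx\,dv
$$

is smooth and vanishes near $\beta_0$. Taylor's theorem of order $j$ gives

$$
|G_j(\beta)|\le\|\delta\|_\infty\|\chi\|_1\big(eK|\beta-\beta_0|/\ell\big)^j .
$$

For $|\beta|<\beta_0$, the base is at most $e/4<1$. Letting $j\to\infty$ shows that $M=0$ for $|\alpha|<\ell$ and $|\beta|<\beta_0$, which proves the claim.

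*Step 2.* Let $p=(t_p,s_p)\in F$, $c>1$ and $w>0$. We claim that $F$ meets the segment $\{s=s_p+w,\ |t-t_p|\le cw\}$.

Suppose not. Choose a $C^1$ function $\kappa$ on $[t_p-cw,t_p+cw]$ that is zero at the endpoints and positive inside, with $\kappa(t_p)=w$ and $|\kappa'|<1$. Consider the curves $s=s_p+w-\lambda\kappa(t)$ for $\lambda\in[0,1]$. The curve with $\lambda=0$ misses $F$, and the curve with $\lambda=1$ contains $p$. The first curve to meet $F$ does so at an interior point, and $M$ vanishes just above it. This contradicts Step 1.

*Step 3.* Suppose $(a,0)\in F$ with $H(a)\in(x_L,x_U)$. There are points $(t_0,s_0),(t_1,s_1)\in\mathcal Z$ and $c>1$ with $t_0+cs_0<a<t_1-cs_1$. Join the two points by a path in $\mathcal Z$. This path has positive distance from $F$.

Repeated use of Step 2 gives a piecewise linear $c$-Lipschitz function $\phi$ on $[0,\infty)$, with $\phi(0)=a$ and $(\phi(jw),jw)\in F$ for all $j\ge0$. The function $t-\phi(s)$ is negative at $(t_0,s_0)$ and positive at $(t_1,s_1)$, so it vanishes somewhere on the path. That point is within $(1+c)w$ of $F$. This is impossible for small $w$.

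*Step 4: The converse.* Let $x<x_L$. The scale is bounded and $H$ is continuous, so $\inf\mathcal X_v\to x_L$ as $v\uparrow1$. For $v$ near one, the point $(x,v)$ therefore has a neighborhood that no curve visits. Apply Lemma A.1 to a nonnegative bump in that neighborhood. The case $x>x_U$ is symmetric. ∎

*Proof of Theorem 4(b):* The functions $M_j(t,s):=\int\eta(v)^ju(t,s,v)\,dv$ are bounded and continuous on $\mathcal Z$. In the sense of distributions, $\partial_sM_j=\partial_tM_{j+1}$. We show by induction that each $M_j$ is constant, starting from $M_0=0$.

If $M_j$ is constant, then $M_{j+1}=a(s)$ for some function $a$, and $\partial_tM_{j+2}=a'(s)$. For $\psi\in C_c^\infty(\mathcal S)$, the map $t\mapsto\int M_{j+2}\psi\,ds$ is then affine with slope $-\int a\psi'$. It is bounded on the unbounded interval $\mathcal T$, so the slope is zero. Hence $a$ is constant.

It follows that $\int\eta^j[u(z,v)-u(z',v)]\,dv=0$ for all $j$ and all $z,z'$. Because $\eta$ is injective and has an exponential moment, $u(z,\cdot)=u(z',\cdot)$ almost everywhere. Apply this on a countable dense subset of $\mathcal Z$ and use continuity in $z$. ∎

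*Proof of Theorem 5:* Let $\mathcal D$ be the set of $\delta$ such that $|\delta|\le1$ and both $\delta$ and $\delta_x$ are 1-Lipschitz. It is compact under locally uniform convergence of $\delta$ and $\delta_x$. Write $\|\delta\|_h:=\sup|\delta_x(h(z,v),v)|$. By scaling, it suffices to prove $\|\delta\|_h\le C\|\mathcal R\delta\|_\infty^\theta$ on $\mathcal D$.

*Step 1: The measure.* Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi(1/2)=1$. Let $p:=2r+11$. For $N=2,4,8,\dots$, put $w:=N^{-p}$ and

$$
b_N(s,v):=\frac{w^r}{N}\sum_{j=0}^{N^p-1}\xi_{N,j}\,\psi\Big(\frac sw-j\Big)\,\psi\big(Nv-(j\bmod N)\big).
$$

The $\xi_{N,j}$ are independent, and each equals $0$ or $1$ with probability $1/2$. We have $\|b_N\|_{C^r}\le C/N$. Hence $b:=\sum_Nb_N$ is a continuous function of the coin sequence, and its distribution $\mu$ has compact support.

Fix $h_0$. Since $b$ does not depend on $t$, we may assume $\partial_th_0>0$. All realizations of $h=h_0+b$ then share a bound on the $C^r$ norm and a positive lower bound on $h_t$. The constants below depend only on these bounds, on $r$ and on $\psi$.

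We show that for a large constant $K$, the closed events

$$
E_N:=\big\{\text{some }\delta\in\mathcal D\text{ has }\|\delta\|_h\ge K/N\text{ and }\|\mathcal R\delta\|_\infty\le w^rN^{-4}\big\}
$$

have summable probabilities. Note that $w^rN^{-4}=N^{-1/\theta}$. By the Borel–Cantelli lemma, almost surely and for all large $N$, $\|\mathcal R\delta\|_\infty\le N^{-1/\theta}$ then implies $\|\delta\|_h<K/N$. Since $N$ runs over the powers of two and $\|\delta\|_h\le1$, this gives (5).

*Step 2: Localization.* Condition on the coins at all levels other than $N$, so that $h^\circ:=h-b_N$ is fixed. Divide $[0,1]^3$ into $N^3$ equal cubes. Suppose $\delta$ is a witness for $E_N$. If $K$ is large, the Lipschitz bounds give a cube

$$
Q=\big[\tfrac iN,\tfrac{i+1}N\big]\times\big[\tfrac{i'}N,\tfrac{i'+1}N\big]\times\big[\tfrac lN,\tfrac{l+1}N\big]
$$

with the following property. For all $(t,s,v)\in Q$ and $|x-h^\circ(t,s,v)|\le1/N$, the derivative $\delta_x(x,v)$ has one sign and absolute value at least $1/N$. Call an index $j$ *active* if $[jw,(j+1)w]$ lies in the $s$-side of $Q$ and $j\bmod N=l$. There are $N^{p-2}$ active indices.

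*Step 3: Smoothness without $b_N$.* Let $\chi(t):=\psi(Nt-i)$ and

$$
G_\delta(s):=\iint\delta(h^\circ(t,s,v),v)\,\chi(t)\,dt\,dv .
$$

Differentiate once and substitute $x=h^\circ(t,s,v)$, with inverse $t=\zeta(x,s,v)$. This gives

$$
G_\delta'(s)=\iint\delta_x(x,v)\,\Big(\frac{\chi h^\circ_s}{h^\circ_t}\Big)\big(\zeta(x,s,v),s,v\big)\,dx\,dv .
$$

The second factor, extended by zero, is $C^{r-1}$ in $s$, with derivatives of order $O(N^{r-1})$. Let $\|\cdot\|_*$ be the supremum norm on a fixed rectangle that contains all the curves. Then, for $\delta,\delta'\in\mathcal D$,

$$
\|(G_\delta-G_{\delta'})^{(r)}\|_\infty\le CN^{r-1}\|\delta_x-\delta'_x\|_* . \tag{A.3}
$$

*Step 4: A witness reveals the active coins.* Let $s_j:=(j+\frac12)w$. For a function $G$ on $[0,1]$, consider the polynomial of degree $r-1$ that interpolates $G$ at the $r$ multiples of $w$ in $[0,1]$ nearest to $s_j$. Let $L_jG$ be $G(s_j)$ minus the value of that polynomial at $s_j$. Then

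$$
|L_jG|\le C\|G\|_\infty,\qquad |L_jG|\le Cw^r\|G^{(r)}\|_\infty .
$$

Put $\tilde G(s):=\int(\mathcal R\delta)(t,s)\chi(t)\,dt$. Since $b_N$ vanishes when $s$ is a multiple of $w$, for active $j$ we have $L_j\tilde G=L_jG_\delta+\xi_{N,j}\Delta_j$, where

$$
\Delta_j:=\iint\Big[\delta\Big(h^\circ+\tfrac{w^r}{N}\psi(Nv-l),v\Big)-\delta(h^\circ,v)\Big]_{s=s_j}\chi(t)\,dt\,dv .
$$

Step 2 gives $|\Delta_j|\ge c\,w^rN^{-4}$, with $c=(\int\psi)^2$. Because $\delta$ is a witness, $|L_j\tilde G|\le Cw^rN^{-5}$. Hence

$$
\xi_{N,j}=0\ \Rightarrow\ |L_jG_\delta|\le Cw^rN^{-5},\qquad
\xi_{N,j}=1\ \Rightarrow\ |L_jG_\delta|\ge cw^rN^{-4}-Cw^rN^{-5}.
$$

Now take two configurations of the level-$N$ coins whose witnesses $\delta,\delta'$ share the cube $Q$ and satisfy $\|\delta_x-\delta_x'\|_*\le N^{-r-4}$. By (A.3), $|L_jG_\delta-L_jG_{\delta'}|\le Cw^rN^{-5}$. For large $N$, the two configurations must therefore agree at every active index.

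*Step 5: Counting.* The 1-Lipschitz functions on a rectangle that are bounded by one can be divided into at most $\exp(C\varepsilon^{-2})$ classes of diameter $\varepsilon$ (Kolmogorov and Tikhomirov, 1961). Take $\varepsilon=N^{-r-4}$. By Step 4, each pair of a cube and a class determines $N^{p-2}=N^{2r+9}$ coins. For large $N$ it follows that

$$
\mathbb P(E_N)\le N^3\exp(CN^{2r+8})\,2^{-N^{2r+9}},
$$

which is summable. This proves (5).

Finally, (5) shows that $\mathcal R\delta=0$ forces $\delta_x(\cdot,v)=0$ on the interval $\mathcal X_v$, which is nondegenerate because $h_t>0$. Lemma 1 completes the proof. ∎

### B Proof of the Theorem in Section 4

*Proof of Theorem 6:* Let $r_n:=n^{-1/4}\sqrt{\log n}$. With probability approaching one, each square contains at least $c\sqrt n$ units from each sample. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. The empirical distribution functions of $Y$ and $X$ in all squares are then uniformly within $O_p(r_n)$ of their population counterparts.

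By Assumption 7(b), the population quantile function of $X$ in a square is within $O(1/J)$ of $h(z,\cdot)$, for each $z$ in that square. The $L^1$ distance between two quantile functions equals that between their distribution functions, and $X$ is bounded. Moreover, $m$ is Lipschitz and $\hat q-q_\tau=O_p(n^{-1/2})$. With Assumption 7(d), these facts give

$$
\sup_z\int_0^1|\hat h(z,v)-h(z,v)|\,dv=O_p(r_n),\qquad\|\hat m-m\|_\infty=O_p(r_n).
$$

Uniformly over $\Lambda'\in\mathcal L_B$, the criterion in Step 3 of Algorithm 1 is thus within $O_p(r_n)$ of $\|m-\mathcal R\Lambda'\|_\infty$. This quantity is zero at $\Lambda$, so

$$
\|\mathcal R\hat\Lambda-\mathcal R\Lambda\|_\infty=O_p(r_n). \tag{B.1}
$$

Let $\Psi(\Lambda'):=\mathbb E[d(X)\Lambda'_x(X,V)]$, and let $\hat\Psi(\Lambda')$ be its sample version in Step 4. Replacing $\hat h$ by $h$ in $\hat\Psi$ costs $O_p(r_n)$, uniformly over $\mathcal L_B$. What remains is the sample mean of a uniformly bounded and uniformly Lipschitz function of $Z_i$. Approximating that function by a constant on each square bounds the deviation from its expectation by $O(1/J)+O_p(J/\sqrt n)$. Hence $\sup_{\mathcal L_B}|\hat\Psi-\Psi|=O_p(r_n)$. Similarly, $\hat f-f_Y(q_\tau)=O_p(b_n+n^{-1/2}/b_n)=O_p(r_n)$.

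The set $\mathcal L_B$ is compact under locally uniform convergence of $\Lambda'$ and $\Lambda'_x$, and both $\mathcal R$ and $\Psi$ are continuous on it. Under the condition in (a), (B.1) therefore implies $\Psi(\hat\Lambda)\xrightarrow{p}\Psi(\Lambda)$. Under (5), it implies $\Psi(\hat\Lambda)-\Psi(\Lambda)=O_p(r_n^\theta)$. ∎
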